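\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Auditing for Core Stability within $(1+o(1))\ln n$ for Additive Utilities, Optimally under Randomized ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{core auditing} in participatory budgeting with $n$ voters, $m$ projects and budget $k$: given an outcome, by what factor $\theta_c$ can the voters' shares of the budget be scaled while some coalition can still afford an outcome that all its members prefer? Munagala, Shen and Wang gave an $O(\min(\log m,\log n))$ approximation for $\theta_c$, proved hardness below $1+1/e$, and asked for the gap to be closed. Assuming the randomized Exponential Time Hypothesis (ETH), we show that the best polynomial-time factor, as a function of $n$ or of $\min(m,n)$, is asymptotic to the natural logarithm.

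Our algorithm is unconditional. It has factor $(1+o(1))\ln\min(m,n)$ for arbitrary additive utilities and sizes, and factor $\ln\min(m,n)+30$ for approval-based multiwinner elections. Our lower bound rules out the factor $\ln n-O((\ln\ln n)^2)$ under randomized ETH, already for approval elections in which $m$ is quasi-polynomial in $n$. We also determine the leading term of the worst-case gap between the core and Lindahl priceability, and improve the factor for auditing the sub-core of an approval election to $O(\log\min(m,n)/\log\log\min(m,n))$.
\end{abstract}

\section{Introduction}
In \emph{participatory budgeting}, $n$ voters choose from a set $C$ of $m$ candidate projects. Candidate $j$ has a rational size $s_j>0$, and the chosen \emph{committee} $W\subseteq C$ must have total size $s(W)\le k$. Utilities are additive throughout this paper: $U_i(T)=\sum_{j\in T}u_{ij}$, where the $u_{ij}$ are nonnegative integers given in binary. We write $A_i=\{j:u_{ij}>0\}$. An {\sc Approval Election} is the special case in which all sizes are $1$ and all $u_{ij}$ lie in $\{0,1\}$.

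\paragraph{Core Stability.} The core~\cite{JR,FMS} treats each voter as the owner of a share $k/n$ of the budget. It requires that no group can pool its shares and buy something that all its members prefer to $W$. Shrinking the shares gives a quantitative version.

\begin{definition}[\cite{JMW,MSW}]
A committee $W$ is in the \emph{$\theta$-approximate core} unless there are a nonempty $S\subseteq[n]$ and a set $T\subseteq C$ with $s(T)\le\theta|S|k/n$ and $U_i(T)>U_i(W)$ for every $i\in S$. The least $\theta$ for which such a pair exists is denoted by $\theta_c$.
\end{definition}

\paragraph{Auditing.} The committee is in the core exactly when $\theta_c>1$, and a small $\theta_c$ means that some group is badly underserved. Munagala, Shen and Wang~\cite{MSW} introduced the problem of computing $\theta_c$ for a given $W$. Their main theorem is an $O(\min(\log m,\log n))$ approximation; for {\sc Approval Elections} their explicit bound is about $22.7\ln m+11.4$. They also showed that every constant factor below $1+1/e$ is {\sc NP-Hard} to achieve, and left the following question open.

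\begin{quote}
What is the best factor to which $\theta_c$ can be approximated in polynomial time?
\end{quote}

\subsection{Our Results}
Let $d=\max_i|A_i|$ be the length of the longest ballot, and let
\[
M=\min(d,n)\le\min(m,n).
\]

\paragraph{Approximation Algorithm.} In Section~\ref{sec:approx} we approximate $\theta_c$ within $\ln M+30$ for {\sc Approval Elections}. In that setting we also approximate $\min(\theta_c,1)$ within $\ln k+30$, whatever the numbers of voters and candidates. In Section~\ref{sec:general} we obtain the factor $\ln M+O(1+(\ln M)^{2/3})$ for arbitrary additive utilities and sizes.

The algorithm multiplies each variable of a linear program by an independent heavy-tailed factor, sorts the candidates, and returns the best prefix. The analysis in~\cite{MSW} bounds the probability that a voter is satisfied at each scale separately, which costs a constant factor. We bound the integral of this probability over all scales, and this has almost no loss for any additive utility.

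\paragraph{Matching Hardness.} In Section~\ref{sec:hard} we show that, under randomized ETH, a committee in the core cannot be efficiently distinguished from one with $1/\theta_c\ge\ln n-O((\ln\ln n)^2)$. The instances are {\sc Approval Elections} with $k\le n\le m$. Under this hypothesis, our leading constant $1$ is therefore optimal as a function of $n$, of $\min(m,n)$, and of $k$. The instances have quasi-polynomially many candidates, so we do not determine the best factor as a function of $m$ alone.

A sharp constant needs the range of scales in the instance to be nearly as large as the number of voters. To achieve this, we construct a game that has only $n^{o(1)}$ questions and remains sound when $n^{1-o(1)}$ answers may be offered to each of them.

\paragraph{Lindahl Priceability and Sub-core.} Section~\ref{sec:other} gives two consequences of the rounding. For additive utilities, the worst-case ratio between $\theta_c$ and the Lindahl priceability ratio is $(1+o(1))\ln M$. For {\sc Approval Elections}, the sub-core can be audited within $O(\log M/\log\log M)$, improving the logarithmic factor of~\cite{MSW}.

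\subsection{Related Work}
\paragraph{The Core.} A constant-factor approximate core exists for monotone utilities~\cite{JMW}, and Becker, Greger and Peters~\cite{BGP} recently showed that every {\sc Approval Election} has a committee in the exact core. Pyne and Verma~\cite{PV} study the computation of approximate core outcomes for divisible goods. These results concern finding a stable outcome. Testing a given committee is {\sc coNP-Complete}~\cite{Brill}, and the bounds of~\cite{MSW} are the best published ones we know for approximating $\theta_c$.

\paragraph{Density Problems.} With approval utilities, auditing is a case of the minimum density sub-collection problem. Shi et al.~\cite{Shi} approximate that problem within $O(r_{\max}\log^2n)$, where $r_{\max}$ is the largest covering requirement. Related objectives appear in advertising~\cite{Miyauchi} and in dense subhypergraph discovery, where Bengali et al.~\cite{Bengali} obtain a factor equal to the largest hyperedge size.

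\paragraph{Techniques.} We use the relaxation of~\cite{MSW}, including its knapsack cover inequalities~\cite{Carr}. As in~\cite{MSW}, the rounding combines a threshold sweep~\cite{Charikar} with independent sampling. Lemma~\ref{lem:item} adapts the conditioning argument behind the unbiasedness of priority sampling~\cite{DLT}. The reduction uses the expanders of Guruswami, Umans and Vadhan~\cite{GUV}, in the linear form observed by Cheraghchi~\cite{Cher}. It also borrows four ideas: grouping clauses as in~\cite{DM}, decoding from the neighbors of a single label as in~\cite{RS}, amplifying through tensor products of operators as in~\cite{DS}, and superimposing geometric scales as in the hardness of unique coverage~\cite{DFHS}.

\section{Mathematical Program for $\theta_c$}
\label{sec:program}
Put $R=n/k$ and $D_i=U_i(W)+1$. A set $T$ \emph{satisfies} voter $i$ if $U_i(T)\ge D_i$, and $\sat(T)$ is the number of voters it satisfies. Then
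\[
\theta_c=R\cdot\min_{T:\ \sat(T)>0}\frac{s(T)}{\sat(T)}.
\]
We assume $\sat(C)>0$, since otherwise $\theta_c=\infty$.

For a set $B$ that does not satisfy $i$, and for $j\notin B$, let $a^B_{ij}=\min\{1,u_{ij}/(D_i-U_i(B))\}$. Every $T$ that satisfies $i$ has
\begin{equation}\label{eq:valid}
\sum_{j\in T\setminus B}a^B_{ij}\ge1.
\end{equation}
Write $s(x)=\sum_js_jx_j$, and let $\theta_p$ be the value of the following linear program.
\begin{gather}
\text{Minimize } R\cdot s(x),\ \text{s.t.}\notag\\
\forall i\in[n],\ \forall B\subseteq C\text{ with }U_i(B)<D_i,\quad\sum_{j\notin B}a^B_{ij}x_j\ge z_i;\label{eq:kc}\\
\sum_iz_i=1;\qquad x,z\ge0.\notag
\end{gather}
By~\eqref{eq:valid}, the indicator vectors of $T$ and of the voters it satisfies become feasible after division by $\sat(T)$. Hence $\theta_p\le\theta_c$. For {\sc Approval Elections}, the constraints of voter $i$ are together equivalent to
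\begin{equation}\label{eq:app}
\sum_{j\in A_i}\min(x_j,z_i)\ge D_iz_i.
\end{equation}
In that case this is the program of~\cite{MSW}, and it can be solved exactly in polynomial time.

\section{Hardness of Auditing the Core}
\label{sec:hard}
Randomized ETH states that, for some $\delta>0$, no bounded-error randomized algorithm decides {\sc 3SAT} on $v$ variables in time $O(2^{\delta v})$.

\begin{theorem}\label{thm:hard}
Assume randomized ETH. There is a constant $c$ such that no randomized polynomial-time algorithm, given an {\sc Approval Election} and a committee $W$, distinguishes
\[
\theta_c\le\frac1{\ln n-c(\ln\ln n)^2}\qquad\text{from}\qquad\theta_c>1.
\]
This holds even for instances with $n$ larger than any fixed constant and $k\le n\le m\le\exp((\ln n)^8)$.
\end{theorem}

We need two known results. The first combines the sparsification lemma with the PCP theorem of quasilinear size.

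\begin{lemma}[Gap {\sc 3SAT}~\cite{IPZ,Dinur}]\label{lem:pcp}
Assume randomized ETH. There is a constant $\sigma\in(0,1)$ such that no randomized algorithm with running time $2^{O(N^{0.9})}$ distinguishes the following two cases for a 3CNF formula with $N$ clauses.
\begin{enumerate}
\item ``YES'' instances: the formula is satisfiable.
\item ``NO'' instances: every assignment satisfies at most $\sigma N$ clauses.
\end{enumerate}
\end{lemma}

\begin{lemma}[Lossless Expanders~\cite{GUV}]\label{lem:guv}
Let $q$ be a power of $2$, let $a,\ell\ge1$ be integers, and put $b=\ell\log_2q$. There are explicit matrices $H_y\in\F_2^{b\times a}$, indexed by $y\in\F_q$, such that every $\mathcal V\subseteq\F_2^a$ with $|\mathcal V|\le2^\ell$ has
\[
\sum_{y\in\F_q}|\{H_yv:v\in\mathcal V\}|\ge(q-a\ell)\,|\mathcal V|.
\]
\end{lemma}

This is Theorem~3.3 of~\cite{GUV} with powering parameter $2$. There, $v$ is read as a polynomial of degree less than $a$, and $H_yv=((v^{2^i}\bmod E)(y))_{0\le i<\ell}$ for a fixed irreducible polynomial $E$ of degree $a$ over $\F_q$. The map is $\F_2$-linear because squaring is.

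Section~\ref{sec:game} builds a game from these ingredients, Section~\ref{sec:amp} amplifies its gap, and Section~\ref{sec:election} turns it into an election.

\subsection{A Game with Few Questions}
\label{sec:game}
Fix a formula as in Lemma~\ref{lem:pcp}. By repeating clauses and changing $\sigma$, we may assume that $N$ is a sufficiently large power of $8$. Set
\[
P=N^{1/3},\quad a=3N^{2/3},\quad q=N^3,\quad L=\lceil N^{1/10}\rceil,\quad\ell=2L,\quad b=\ell\log_2q.
\]
Split the clauses into $P$ groups of equal size, so that each group involves at most $a$ variables. Fix a map $g:\F_q\to[P]$ that takes every value $q/P$ times.

For groups $g,g'$, possibly equal, and an assignment $\psi$ to the variables of either group, let $\psi_{\{g,g'\}}\in\F_2^a$ list the values of the variables common to both. The list is in a fixed order and is padded with zeros. A full assignment $\psi$ gives a matrix $X\in\F_2^{a\times a}$ with one row $\psi_{\{g,g'\}}$ for each unordered pair; the remaining rows are zero.

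A \emph{question} is a pair $(x,y)\in\F_q^2$. Questions are answered by \emph{cards} of two kinds.
\begin{itemize}
\item A \emph{row card} is a triple $(x,\psi,Y)$. Here $\psi$ is an assignment to the variables of group $g(x)$ that satisfies all its clauses, and $Y\in\F_2^{b\times a}$ is arbitrary. For every $y$, the card answers $(x,y)$ with
\[
\Big(YH_y^{\top},\ \big(H_y\psi_{\{g(x),g'\}}\big)_{g'\in[P]}\Big).
\]
\item A \emph{column card} is a pair $(y,Z)$ with $Z\in\F_2^{a\times b}$ arbitrary. The rows of $Z$ are indexed like those of $X$. For every $x$, the card answers $(x,y)$ with
\[
\Big(H_xZ,\ \big(Z_{\{g(x),g'\}}\big)_{g'\in[P]}\Big).
\]
\end{itemize}
An \emph{incidence} is a card together with one of the $q$ questions it answers. A \emph{cell} is a question together with a possible answer. Thus each incidence lies in one cell.

In a ``YES'' instance, a satisfying assignment defines $2q$ \emph{honest} cards, one for each $x$ and one for each $y$, by taking $Y=H_xX$ and $Z=XH_y^\top$. Every question is answered by two honest cards, and their answers coincide. The incidence matrix of the honest cards therefore has squared operator norm $2q$. The next lemma shows that even very large collections of cards fall short of this in a ``NO'' instance.

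\begin{lemma}\label{lem:base}
In a ``NO'' instance, let $\mathcal T$ be a multiset of at most $3^L$ cards. The incidences can be classified as good or bad so that the following hold.
\begin{enumerate}
\item At most a $1/N$ fraction of the incidences of $\mathcal T$, counted with multiplicity, are bad.
\item Let $Q$ be the $0/1$ matrix with rows indexed by cells and columns by cards that records the good incidences. Then $\|Q\|^2\le(1+\sqrt\sigma)q$.
\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{vectors} of a row card are the $b$ rows of $Y$ and the $P$ vectors $\psi_{\{g(x),g'\}}$. The vectors of a column card are the $b$ columns of $Z$. The \emph{seed} of an incidence at $(x,y)$ is $y$ for a row card and $x$ for a column card. An answer given with seed $e$ contains $H_ev$ for every vector $v$ of the card.

Collect the vectors of all cards of $\mathcal T$ into a multiset. It has at most $(P+b)3^L\le2^\ell$ members. List the distinct ones as $v_1,v_2,\dots$ in nonincreasing order of multiplicity. For $e\in\F_q$, let $\dec_e(w)$ be the first listed vector $v$ with $H_ev=w$, if there is one. Say that $v$ \emph{fails} at $e$ unless $\dec_e(H_ev)=v$. An incidence is good if no vector of its card fails at its seed.

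Among $v_1,\dots,v_t$, exactly $|\{H_ev_1,\dots,H_ev_t\}|$ vectors do not fail at $e$. By Lemma~\ref{lem:guv}, these $t$ vectors have at most $a\ell t$ failures over all seeds. The multiplicities form a nonnegative combination of indicators of such prefixes, so the multiset has at most $a\ell(P+b)|\mathcal T|$ failures. Since $a\ell(P+b)\le q/N$, the first claim follows.

A card is determined by its kind, its index $x$ or $y$, and its vectors. For a good incidence, the vectors can be decoded from the cell. So each cell contains good incidences of at most one row card and at most one column card. It follows that
\[
Q^\top Q=\Delta+\begin{pmatrix}0&F\\F^\top&0\end{pmatrix},
\]
where $\Delta$ is diagonal with entries at most $q$. The $0/1$ matrix $F$ joins a row card to a column card when both have good incidences in a common cell. Each row card has at most $q$ neighbors in $F$.

Now fix a column card $(y,Z)$. It has at most one neighbor $(x,\psi,Y)$ for each $x$, and every such neighbor has
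\[
\psi_{\{g(x),g'\}}=\dec_y\big(Z_{\{g(x),g'\}}\big)\qquad\text{for all }g'\in[P].
\]
The right side depends only on the column card and the unordered pair. Hence any two neighbors agree on their common variables, and one assignment satisfies the groups of all the neighbors. There are at most $\sigma P$ such groups, and so at most $\sigma q$ neighbors. The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Thus $\|F\|\le\sqrt\sigma\,q$, which proves the second claim.
\end{proof}

\subsection{Amplification}
\label{sec:amp}
Let $h=O(\log N)$ be the least integer with $((1+\sqrt\sigma)/2)^h\le N^{-2}$, and put $r=2^h$. A \emph{main candidate} is an $h$-tuple of cards, and a \emph{long question} is an $h$-tuple of questions. A main candidate answers a long question if it does so in every coordinate, and its answer is the tuple of these answers. There are $q^{2h}$ long questions, and each main candidate answers $q^h$ of them. Incidences and cells are defined as before. An answer has $h(b^2+Pb)\le N$ bits, so the set $\Omega$ of possible answers has size at most $2^N$.

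In a ``YES'' instance there are $(2q)^h$ tuples of honest cards. Every long question receives the same answer from $r$ of them.

\begin{lemma}\label{lem:spread}
In a ``NO'' instance, let $T$ be a set of at most $3^L$ main candidates. One can discard at most $q^h|T|/L^3$ of the incidences of $T$ so that every cell retains at most $r/N$ of them.
\end{lemma}
\begin{proof}
For each coordinate $i\in[h]$, apply Lemma~\ref{lem:base} to the multiset of $i$-th cards of the members of $T$, and let $Q_i$ be the resulting matrix. Discard every incidence that is bad in some coordinate. There are at most $hq^h|T|/N$ of these.

The numbers of remaining incidences in the cells form the vector $\lambda=(Q_1\otimes\dots\otimes Q_h)\one_T$. Operator norms multiply under tensor products, so
\[
\|\lambda\|_2^2\le(1+\sqrt\sigma)^hq^h|T|\le rq^h|T|/N^2.
\]
The entries of $\lambda$ that exceed $r/N$ thus sum to at most $(N/r)\|\lambda\|_2^2\le q^h|T|/N$. Discard the incidences in these cells too. The lemma follows from $(h+1)/N\le L^{-3}$.
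\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\label{sec:election}
We hash the answers into buckets at $L^2$ scales. Put $K=2r^2L^2N$, and let $b_j=\lfloor e^{j/L}\rfloor$ for $j\in[L^2]$. For every $j\in[L^2]$ and $t\in[K]$, draw an independent uniformly random function $f_{j,t}:\Omega\to[b_j]$. A \emph{bucket} is a triple $(j,t,\beta)$ with $\beta\in[b_j]$, and it contains the answers in $f_{j,t}^{-1}(\beta)$. For a vector $\lambda\in\mathbb Z_{\ge0}^\Omega$, the \emph{load} of a bucket is the sum of $\lambda$ over its answers. The bucket is \emph{full} if its load is at least $(1-1/L)r$.

Placing weight $r$ on a single answer fills $L^2K$ buckets. Weight that is spread out is less effective by a factor of about $L$.

\begin{lemma}\label{lem:buckets}
With probability $1-o(1)$, every $\lambda\in\mathbb Z_{\ge0}^\Omega$ with entries at most $r/N$ fills at most $(L+6)K\|\lambda\|_1/r$ buckets.
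\end{lemma}
\begin{proof}
Fix $\lambda$ with $u=\|\lambda\|_1\ge1$, and let $\Lambda=(1+3/L)u/r$. The scales with $b_j\le\Lambda$ form an initial segment $1,\dots,J$, possibly with $J=0$, and $e^{J/L}-1<\Lambda$. The total number of buckets at these scales is at most
\[
K\sum_{j=1}^Je^{j/L}=K\,\frac{e^{1/L}}{e^{1/L}-1}\,(e^{J/L}-1)\le K(L+1)\Lambda\le(L+5)Ku/r.
\]

At a scale with $b_j>\Lambda$, the load of a bucket has mean $u/b_j\le(1-2/L)r$ and variance at most $ru/(Nb_j)$. By Chebyshev's inequality, the bucket is full with probability at most $L^2u/(Nrb_j)$. The expected number of full buckets at all these scales is therefore at most $L^4Ku/(Nr)\le Ku/(2r)$.

This number depends on at most $uL^2K$ independent hash values, and changing one value changes it by at most $1$. By the bounded differences inequality~\cite{McD}, it exceeds $Ku/r$ with probability at most
\[
\exp\Big(-\frac{2(Ku/(2r))^2}{uL^2K}\Big)=e^{-Nu}.
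\]
There are at most $2^{Nu}$ vectors with $\|\lambda\|_1=u$, and $\sum_{u\ge1}(2/e)^{Nu}=o(1)$.
\end{proof}

\paragraph{The Election.} Let $\rho=Kq^h/r$, which is a positive integer.
\begin{itemize}
\item There is one voter for each pair of a long question and a bucket. She approves the main candidates that answer her question with an answer in her bucket. Let $n_0$ be the number of these voters.
\item Each of these voters also approves $r-1$ \emph{private} candidates that nobody else approves. The committee $W$ consists of all private candidates, and $k=|W|=(r-1)n_0$. So each of these voters needs utility $r$ to be satisfied.
\item We add voters with empty ballots until $n=(L+8)\rho k$. Then $R=(L+8)\rho$.
\end{itemize}
We have $e^L\le n_0\le k\le n\le e^{L+O(\log^2N)}$, and in particular $n_0\le3^L$. A main candidate is described by $O(hab)=o(N^{0.8})$ bits, and there are at least $2^{ab}\ge n$ main candidates. Hence $n\le m\le2^{N^{0.8}}\le\exp((\ln n)^8)$, and the election can be constructed in time $2^{O(N^{0.8})}$.

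\paragraph{``YES'' Instances.} The $(2q)^h$ honest main candidates satisfy $L^2K$ voters for each long question. They satisfy $q^{2h}L^2K=L^2\rho(2q)^h$ voters in total, so
\[
\theta_c\le\frac{L+8}{L^2}\le\frac1{L-8}.
\]
Since $\log N=O(\log L)$ and $L\le\ln n$, we have $L-8\ge\ln n-c(\ln\ln n)^2$ for a constant $c$.

\paragraph{``NO'' Instances.} Suppose that the event of Lemma~\ref{lem:buckets} holds. We claim that
\begin{equation}\label{eq:no}
\sat(T)\le(L+7)\rho|T|\qquad\text{for every }T\subseteq C.
\end{equation}
Removing a private candidate lowers $\sat(T)$ by at most $1$, so we may assume that $T$ contains only main candidates. We may also assume $|T|\le3^L$, because $\sat(T)\le n_0\le3^L$.

Discard incidences as in Lemma~\ref{lem:spread}. A satisfied voter has at least $r$ incidences at her question with answers in her bucket. Either more than $r/L$ of them were discarded, or the retained ones fill her bucket. Each incidence counts for $L^2K$ voters, so the number of voters of the first kind is at most
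\[
\frac{q^h|T|}{L^3}\cdot\frac{L^2K}{r/L}=\rho|T|.
\]
For the second kind, apply Lemma~\ref{lem:buckets} to the retained incidences at each long question and sum. This gives at most $(L+6)Kq^h|T|/r=(L+6)\rho|T|$ voters, which proves~\eqref{eq:no}. Hence $\theta_c\ge(L+8)/(L+7)>1$.

A polynomial-time algorithm that distinguishes the two cases would solve the problem of Lemma~\ref{lem:pcp} in randomized time $2^{O(N^{0.8})}$. This proves Theorem~\ref{thm:hard}.\qed

\section{A $(\ln M+30)$-Approximation for Auditing the Core}
\label{sec:approx}
\begin{theorem}\label{thm:approval}
For every {\sc Approval Election} and committee $W$,
\[
\theta_p\le\theta_c\le(\ln M+30)\,\theta_p\qquad\text{and}\qquad\min(\theta_c,1)\le(\ln k+30)\,\theta_p.
\]
The value $\theta_p$ is computable in deterministic polynomial time. A set $T$ with $R|T|/\sat(T)\le(\ln M+30)\theta_p$ can be found in expected polynomial time.
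\end{theorem}

\subsection{Rounding}
\label{sec:round}
This subsection allows arbitrary additive utilities and sizes, since we use it again in Section~\ref{sec:general}. Let $(x,z)$ be a solution of the linear program, and let $1/\eps\ge5$ be an integer.
\begin{enumerate}
\item Draw independent uniform $V_j\in(0,1)$, and set $\xi_j=\min\{d/\eps^2,\max\{1/\eps^2,\lceil1/V_j\rceil\}\}$.
\item For $\alpha>0$, let $T_\alpha=\{j:x_j\xi_j\ge\alpha\}$.
\item Among the at most $m$ distinct nonempty sets $T_\alpha$, return one that maximizes $\sat(T_\alpha)/s(T_\alpha)$.
\end{enumerate}
We compare the integrals over $\alpha$ of $s(T_\alpha)$ and of $\sat(T_\alpha)$.

\begin{lemma}\label{lem:cost}
For $0<\alpha_0<\alpha_1$,
\[
\E\int_{\alpha_0}^{\alpha_1}s(T_\alpha)\dd\alpha\le\big(\eps^{-2}+1+\ln\min\{d,\alpha_1/\alpha_0\}\big)\,s(x).
\]
\end{lemma}
\begin{proof}
The ceiling adds at most $x_j$ to the length of $\{\alpha:j\in T_\alpha\}$, which accounts for the term $1$. Without the ceiling, $\E[\xi_j]=\eps^{-2}+\ln d$, and also $\Pr(j\in T_\alpha)\le\one[\alpha\le x_j/\eps^2]+x_j/\alpha$. The first fact gives the bound with $d$, and integrating the second gives the bound with $\alpha_1/\alpha_0$.
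\end{proof}

\paragraph{The Arrival Process.} Fix a voter $i$ with $z_i>0$, and define
\[
I_i=\int_0^{z_i/\eps}\Pr(T_\alpha\text{ satisfies }i)\dd\alpha,\qquad B_i=\{j:x_j>\eps z_i\}.
\]
We have $B_i\subseteq T_\alpha$ for all $\alpha\le z_i/\eps$. If $B_i$ satisfies $i$, then $I_i=z_i/\eps$, which exceeds every bound we need. So suppose that it does not.

Write $a_j=a^{B_i}_{ij}$ and $y_j=x_j/z_i$, and let $J=\{j\in A_i\setminus B_i:y_j\ge\eps/d\}$. The other members of $A_i\setminus B_i$ have total $y$-value at most $\eps$. By constraint~\eqref{eq:kc} for $B_i$,
\begin{equation}\label{eq:mass}
\sum_{j\in J}a_jy_j\ge1-\eps,\qquad\text{and}\qquad0<y_j\le\eps\ \text{ for }j\in J.
\end{equation}
Say that $j\in J$ has weight $a_j$ and \emph{arrives} at time $t_j=V_j/y_j$. Let $\tau$ be the first time at which the arrived weight is at least $1$. It is finite, since~\eqref{eq:mass} gives $\sum_{j\in J}a_j\ge1$. Put
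\[
G(t)=\Pr(\tau\le t),\qquad\Phi(t)=\int_t^\infty\frac{G(v)}{v^2}\dd v=\E\big[\min\{1/t,1/\tau\}\big].
\]
Let $t\ge\eps$. If $t_j\le t$, then $x_j/V_j\ge z_i/t$ and $x_jd/\eps^2\ge z_i/\eps\ge z_i/t$, so $j\in T_{z_i/t}$. Thus $T_{z_i/t}$ satisfies $i$ whenever $\tau\le t$. Substituting $\alpha=z_i/t$ gives
\begin{equation}\label{eq:I}
I_i\ge z_i\,\Phi(\eps).
\end{equation}

The next lemma is our main tool for bounding $\Phi$. It shows that each candidate contributes nearly its full rate $y_j$, either by arriving before $\tau$ or by arriving exactly at $\tau$.

\begin{lemma}\label{lem:item}
Let $0<t\le1/\eps$ and $\phi(v)=\max\{\eps,\min\{1/t,1/v\}\}$. For any rates $y_j\in(0,\eps]$ and every $j\in J$,
\[
\E\big[\phi(\tau)\,\one[t_j<\tau]\big]+\frac1t\Pr(t_j=\tau\le t)\ge y_j\,(1-G(t)).
\]
\end{lemma}
\begin{proof}
Condition on the arrival times of the other candidates. Let $\tau^-\le\tau^+$ be the first times at which their weight reaches $1-a_j$ and $1$, allowing $\tau^-=0$ and $\tau^+=\infty$. Then $\tau=\min\{\tau^+,\max\{\tau^-,t_j\}\}$.

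We have $t_j<\tau$ exactly when $t_j<\tau^-$, and then $\tau=\tau^-$. So the conditional value of the first term is
\[
\phi(\tau^-)\min\{1,y_j\tau^-\}\ge\frac{y_j}t\min\{\tau^-,t\}.
\]
To check this, use $\phi(v)\ge\min\{1/t,1/v\}$ when $y_j\tau^-\le1$, and $\phi\ge\eps\ge y_j$ otherwise.

Next, $t_j=\tau$ exactly when $\tau^-\le t_j\le\tau^+$. The time $t_j$ has density $y_j$ on $[0,t]$. So the conditional value of the second term is $\frac{y_j}t(\min\{\tau^+,t\}-\min\{\tau^-,t\})$.

The two terms add up to at least $\frac{y_j}t\min\{\tau^+,t\}\ge y_j\one[\tau^+>t]$. Take expectations and use $\tau^+\ge\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approval}}
\label{sec:proof}
\begin{lemma}\label{lem:approval}
For {\sc Approval Elections} and $\eps=1/5$, we have $I_i\ge z_i$.
\end{lemma}
\begin{proof}
By~\eqref{eq:I}, it suffices to show $\Phi(1/5)\ge1$. Let $r=D_i-U_i(B_i)$. All weights equal $1/r$, so $\tau$ is the $r$-th arrival time. Constraint~\eqref{eq:kc} gives $Y:=\sum_{j\in J}y_j\ge r-1/5$. Lowering the rates only delays arrivals, so we may assume $Y=r-1/5$.

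If $r=1$, then $G(t)\ge1-e^{-Yt}\ge Yt/(1+Yt)$. Hence $\Phi(1/5)\ge Y\ln(1+5/Y)>1$.

Let $r\ge2$. Almost surely, $r-1$ candidates arrive before $\tau$ and one arrives at $\tau$. Summing Lemma~\ref{lem:item} over $j$ at $t=1/5$ gives
\[
(r-1)\Big(\Phi(1/5)+\tfrac15\Pr(\tau>5)\Big)\ge Y-(r+5)\,G(1/5).
\]
A union bound over sets of $r$ candidates gives $G(1/5)\le(r/5)^r/r!$. The quantity $(r+5)(r/5)^r/r!$ equals $0.56$ at $r=2$, and the ratio of consecutive values is at most $\frac87\cdot\frac e5<1$.

The number of arrivals by time $5$ has mean $5Y$ and variance at most $5Y$. If $\tau>5$, this number is at most $r-1\le Y$. By Chebyshev's inequality, $\Pr(\tau>5)\le5/(16Y)$. Altogether,
\[
(r-1)\,\Phi(1/5)\ge r-\tfrac15-0.56-\tfrac1{16}>r-1.\qedhere
\]
\end{proof}

Take an optimal $(x,z)$ and $\eps=1/5$. Fix $\kappa\in\{d,n,k\}$, and put
\[
\Gamma=\ln\kappa+30,\qquad z^*=\max_iz_i,\qquad\alpha_0=\frac1{n\Gamma},\qquad\alpha_1=5z^*.
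\]
We first reduce to the case $\min\{d,\alpha_1/\alpha_0\}\le5\kappa$. This is immediate for $\kappa=d$.
\begin{itemize}
\item Let $\kappa=n$. If $z^*\ge1/\Gamma$, then by~\eqref{eq:app} a voter with $z_i=z^*$ has $D_i\le|A_i|$ and $D_i\le\Gamma s(x)$. Any $D_i$ of her approved candidates then witness $\theta_c\le\Gamma\theta_p$. Otherwise $\alpha_1/\alpha_0\le5n$.
\item Let $\kappa=k$. If $\Gamma\theta_p\ge1$, the claim about $\min(\theta_c,1)$ is trivial. Otherwise~\eqref{eq:app} gives $z^*\le s(x)=k\theta_p/n<k/(n\Gamma)$, so $\alpha_1/\alpha_0\le5k$.
\end{itemize}
Now consider the random variable
\begin{equation}\label{eq:Psi}
\Psi=\int_{\alpha_0}^{\alpha_1}\Big(\sat(T_\alpha)-\frac{s(T_\alpha)}{\Gamma s(x)}\Big)\dd\alpha.
\end{equation}
By Lemma~\ref{lem:approval}, the expected integral of $\sat(T_\alpha)$ is at least $\sum_iz_i-n\alpha_0=1-1/\Gamma$. Together with Lemma~\ref{lem:cost}, this gives
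\[
\E[\Psi]\ge1-\frac1\Gamma-\frac{26+\ln(5\kappa)}\Gamma\ge\frac1\Gamma.
\]
Since $\Psi\le5n$, we have $\Psi>0$ with probability at least $1/(5n\Gamma)$. In that event, some $T_\alpha$ has $R\,s(T_\alpha)/\sat(T_\alpha)\le\Gamma\theta_p$. Repeating the rounding until this happens takes expected polynomial time.\qed

\subsection{Integrality Gap Instance}
The gap instance of~\cite{MSW} uses demands that are powers of two. Using all demands shows that our analysis of the program is tight up to an additive constant.

\begin{proposition}\label{prop:gap}
For every $n\ge2$, there is an {\sc Approval Election} with $m=2n-1$ and $k=n-1$, and a committee, such that $\theta_c/\theta_p\ge\sum_{i=1}^n1/i$.
\end{proposition}
\begin{proof}
Let $W=\{w_1,\dots,w_{n-1}\}$. Voter $i$ approves $w_1,\dots,w_{i-1}$ and all $n$ candidates outside $W$. Then $D_i=i$, so $\sat(T)\le|T|$ and $\theta_c\ge R$. Set $x_j=1/n$ outside $W$, $x_j=0$ on $W$, and $z_i=1/i$. This satisfies~\eqref{eq:app} with $s(x)=1$. Dividing all variables by $\sum_i1/i$ gives a feasible solution of the required value.
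\end{proof}

\section{Extension to Arbitrary Utilities and Sizes}
\label{sec:general}
\begin{theorem}\label{thm:general}
For arbitrary additive utilities and sizes, a deterministic polynomial-time algorithm computes a number $\underline\theta$ with
\[
\underline\theta\le\theta_p\le\theta_c\le\big(\ln M+O(1+(\ln M)^{2/3})\big)\,\underline\theta.
\]
A set $T$ that witnesses the upper bound can be found in expected polynomial time.
\end{theorem}

The proof of Lemma~\ref{lem:approval} used the slack between $r-1$ and $r$. With general weights there may be no such slack, since the weight that arrives before $\tau$ can be arbitrarily close to $1$. We instead read Lemma~\ref{lem:item} as a differential inequality for $\Phi$.

\begin{lemma}\label{lem:general}
For arbitrary additive utilities, $I_i\ge(1-3\eps)z_i$.
\end{lemma}
\begin{proof}
Multiply the inequality of Lemma~\ref{lem:item} by $a_j$ and sum over $j\in J$. The weight that arrives before $\tau$ is less than $1$. The weight that arrives at $\tau$ is almost surely at most $1$. Also, $\E[\phi(\tau)]\le\Phi(t)+\eps$. Using~\eqref{eq:mass}, we obtain
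\[
\Phi(t)+\frac{G(t)}t+G(t)\ge1-2\eps\qquad\text{for }0<t\le1/\eps.
\]
The function $G$ is continuous, and $-(\Phi(t)/t)'=\Phi(t)/t^2+G(t)/t^3$. Dividing the inequality by $t^2$ and integrating over $[\eps,1/\eps]$ therefore gives
\[
\frac{\Phi(\eps)}\eps+\Phi(\eps)\ge(1-2\eps)\Big(\frac1\eps-\eps\Big).
\]
So $\Phi(\eps)\ge(1-2\eps)(1-\eps)\ge1-3\eps$, and~\eqref{eq:I} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $1/\eps=10+\lceil(\ln M)^{1/3}\rceil$. The program has exponentially many constraints, but the analysis uses~\eqref{eq:kc} only for the sets $B_i$, which are read off from $(x,z)$. We can thus follow the approach of~\cite{Carr}. For a target $\theta$, run the ellipsoid method on the program with the added constraint $Rs(x)\le\theta$. At each queried point, test this constraint, nonnegativity, normalization, and the constraints for the current sets $B_i$. In polynomial time, we either reach a point that passes all tests or prove $\theta_p>\theta$. We know that $R\min_js_j/n\le\theta_p\le Rs(C)$. Binary search then yields $\underline\theta\le\theta_p$ and a passing point with $Rs(x)\le(1+\eps)\underline\theta$.

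Round this point, and define $\Psi$ by~\eqref{eq:Psi} with
\[
\alpha_0=\frac\eps n,\qquad\alpha_1=\frac1\eps,\qquad\Gamma=\frac{\ln M+2\eps^{-2}}{1-5\eps}.
\]
By Lemma~\ref{lem:general}, the expected integral of $\sat(T_\alpha)$ is at least $1-3\eps-n\alpha_0=1-4\eps$. By Lemma~\ref{lem:cost} and $1+\ln\eps^{-2}\le\eps^{-2}$, the expected integral of $s(T_\alpha)$ is at most $(\ln M+2\eps^{-2})s(x)$. Hence $\E[\Psi]\ge\eps$, while $\Psi\le n/\eps$ always holds. With probability at least $\eps^2/n$, the rounding therefore returns a set $T$ with
\[
R\,\frac{s(T)}{\sat(T)}\le(1+\eps)\Gamma\,\underline\theta=\big(\ln M+O(1+(\ln M)^{2/3})\big)\,\underline\theta.\qedhere
\]
\end{proof}

\section{Lindahl Priceability and Sub-core}
\label{sec:other}
Both notions in this section were introduced in~\cite{MSW}.

\subsection{Lindahl Priceability}
Consider prices $p_{ij}\ge0$ with $\sum_ip_{ij}\le R$ for every $j$. The \emph{Lindahl priceability ratio} $\theta_\ell$ is the largest $\theta$ for which such prices can ensure $\sum_{j\in T}p_{ij}s_j\ge\theta$ whenever $T$ satisfies $i$.

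\begin{proposition}
For additive utilities, the supremum of $\theta_c/\theta_\ell$ over instances with a given $M$ is $(1+o(1))\ln M$.
\end{proposition}
\begin{proof}
An optimal dual solution of the program in Section~\ref{sec:program} consists of numbers $\mu_{iB}\ge0$ with $\sum_B\mu_{iB}\ge\theta_p$ for all $i$, and $\sum_i\sum_{B\not\ni j}\mu_{iB}a^B_{ij}\le Rs_j$ for all $j$. By~\eqref{eq:valid}, the prices $p_{ij}=\sum_{B\not\ni j}\mu_{iB}a^B_{ij}/s_j$ show that $\theta_\ell\ge\theta_p$. Theorem~\ref{thm:general} now gives the upper bound. For {\sc Approval Elections}, $\theta_\ell=\theta_p$ by~\cite{MSW}. So Proposition~\ref{prop:gap}, in which $M=n$, gives the lower bound.
\end{proof}

\subsection{Sub-core}
For an {\sc Approval Election}, the value $\theta_{sc}$ is defined like $\theta_c$, except that $T$ satisfies $i$ when $A_i\cap W\subsetneq A_i\cap T$.

\begin{theorem}
For {\sc Approval Elections} with $M\ge3$, the value $\theta_{sc}$ can be approximated within $O(\log M/\log\log M)$ in polynomial time.
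\end{theorem}
\begin{proof}
Solve the relaxation from~\cite{MSW}. It replaces~\eqref{eq:kc} by the constraints $x_j\ge z_i$ for $j\in A_i\cap W$, and $\sum_{j\in A_i\setminus W}x_j\ge z_i$. Round as in Section~\ref{sec:round} with $1/\eps=10+\lceil\sqrt{\ln M}\rceil$, and write $K=\eps^{-2}$.

Let $0<\alpha\le Kz_i/2$. Then $A_i\cap W\subseteq T_\alpha$. The candidates in $A_i\setminus W$ with $x_j\ge z_i/(2d)$ have total $x$-value at least $z_i/2$. Each lies in $T_\alpha$ independently with probability at least $\min\{1,x_j/\alpha\}$. So $T_\alpha$ satisfies $i$ with probability at least $1-e^{-z_i/(2\alpha)}\ge z_i/(z_i+2\alpha)$. Over this range of $\alpha$, the last expression integrates to $\frac{z_i}2\ln(1+K)$.

On $[1/n,K]$, the expected integral of $\sat(T_\alpha)$ is thus at least $\frac12\ln(1+K)-1=\Omega(\log K)$. By Lemma~\ref{lem:cost}, that of $s(T_\alpha)$ is $O(K)s(x)$. Hence $\theta_{sc}$ is within a factor $O(K/\log K)$ of the value of the relaxation.
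\end{proof}

\section{Conclusion}
Under randomized ETH, the linear program is an asymptotically optimal auditor for additive utilities when the factor is measured in terms of $n$ or $\min(m,n)$. For {\sc Approval Elections}, it is optimal up to an additive $O((\ln\ln n)^2)$.

Three questions remain. Our hard instances have many more candidates than voters, and we do not know whether the leading constant can be improved when $m\le n^{O(1)}$. We also do not know whether Theorem~\ref{thm:hard} has an analogue that assumes only $\mathrm{P}\ne\mathrm{NP}$. Finally, the additive term $(\ln M)^{2/3}$ in Theorem~\ref{thm:general} may be reducible to a constant, as it is for approval utilities.

\begin{thebibliography}{99}
\bibitem{JR} H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh. Justified representation in approval-based committee voting. \emph{Social Choice and Welfare}, 48(2), 2017.
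\bibitem{BGP} P.~Becker, M.~Greger, and D.~Peters. Existence of the core in approval-based committee elections. arXiv:2609.11912, 2026.
\bibitem{Bengali} V.~Bengali, N.~Tatti, I.~Kumpulainen, F.~Adriaens, and N.~Veldt. The densest SWAMP problem: subhypergraphs with arbitrary monotonic partial edge rewards. arXiv:2506.12998, 2025.
\bibitem{Brill} M.~Brill, P.~G\"olz, D.~Peters, U.~Schmidt-Kraepelin, and K.~Wilker. Approval-based apportionment. In \emph{AAAI}, 2020.
\bibitem{Carr} R.~Carr, L.~Fleischer, V.~Leung, and C.~Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{SODA}, 2000.
\bibitem{Charikar} M.~Charikar. Greedy approximation algorithms for finding dense components in a graph. In \emph{APPROX}, 2000.
\bibitem{Cher} M.~Cheraghchi. \emph{Applications of Derandomization Theory in Coding}. PhD thesis, EPFL, 2010.
\bibitem{DFHS} E.~Demaine, U.~Feige, M.~Hajiaghayi, and M.~Salavatipour. Combination can be hard: Approximability of the unique coverage problem. \emph{SIAM J. Comput.}, 38(4), 2008.
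\bibitem{Dinur} I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54(3), 2007.
\bibitem{DM} I.~Dinur and P.~Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. In \emph{ITCS}, 2018.
\bibitem{DS} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014.
\bibitem{DLT} N.~Duffield, C.~Lund, and M.~Thorup. Priority sampling for estimation of arbitrary subset sums. \emph{J. ACM}, 54(6), 2007.
\bibitem{FMS} B.~Fain, K.~Munagala, and N.~Shah. Fair allocation of indivisible public goods. In \emph{EC}, 2018.
\bibitem{GUV} V.~Guruswami, C.~Umans, and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 56(4), 2009.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4), 2001.
\bibitem{JMW} Z.~Jiang, K.~Munagala, and K.~Wang. Approximately stable committee selection. In \emph{STOC}, 2020.
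\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem{Miyauchi} A.~Miyauchi, Y.~Iwamasa, T.~Fukunaga, and N.~Kakimura. Threshold influence model for allocating advertising budgets. In \emph{ICML}, 2015.
\bibitem{MSW} K.~Munagala, Y.~Shen, and K.~Wang. Auditing for core stability in participatory budgeting. In \emph{WINE}, 2022. arXiv:2209.14468.
\bibitem{PV} S.~Pyne and P.~Verma. Approximating the core: Algorithms, hardness, and applications to pluralistic alignment. arXiv:2612.10875, 2026.
\bibitem{RS} R.~Raz and S.~Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In \emph{STOC}, 1997.
\bibitem{Shi} Y.~Shi, Y.~Ran, Z.~Zhang, J.~Willson, G.~Tong, and D.-Z.~Du. Approximation algorithm for the partial set multi-cover problem. arXiv:1811.08185, 2018.
\end{thebibliography}

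\end{document}
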